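# Kernel-based Distributed Learning Without Averaging: Locality Beyond Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when one round of distributed computation can return the full-sample kernel estimator itself, and not just another estimator with the same rate. The inputs lie in $[0,1]^d$ with $d$ fixed, and the $N$ observations are assigned to $m$ machines by location, with overlap $R=m^{-1/d}$.

For Gaussian and Matérn kernels of bandwidth $\gamma$, we bound the uniform distance between the distributed and central estimators for every data set and every convex loss that is Lipschitz or nonnegative, including the hinge loss. The bounds decay like $e^{-c(R/\gamma)^{2/3}}$ and $e^{-cR/\gamma}$, and both powers of $R/\gamma$ are optimal.

For a fixed Sobolev kernel of integer order, we impose regularity conditions on the design and noise that allow the logistic, Huber and quantile losses. The expected distance is then below any power of $1/N$, provided that $m$, the effective dimension and $N$ increase in this order with polylogarithmic gaps. This limit on $m$ is sharp up to logarithms for methods that answer each query from one machine. Along the way we obtain the optimal supremum-norm rate for Hölder targets of order at most that of the kernel.

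**Keywords:** Divide-and-conquer; Domain decomposition; Hinge loss; Quantile regression; Screening; Supremum norm.

## 1. Introduction

Tikhonov regularization in a reproducing kernel Hilbert space (RKHS) turns any convex loss into a nonparametric learning method. When the sample is too large for one machine, a standard remedy is to split it at random, fit each part, and average the fits. For least squares this preserves the optimal rate if there are not too many parts (Zhang et al., 2015; Lin et al., 2017). Lian and Guo (2026) extended the result to smooth and Lipschitz losses, using an empirical process indexed by the Bregman divergence.

Their analysis excludes the hinge loss and allows only a small power of $N$ as the number of machines. It also matches only a convergence rate, so every other property of the central estimator needs a separate distributed proof. Averaging cannot reproduce the central estimator accurately. Even in linear quantile regression, the two can differ by order $m/N$ (Volgushev et al., 2019).

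Another line of work splits the data by location. Rates are known for least squares (Meister and Steinwart, 2016; Mücke, 2019) and for the hinge loss (Thomann et al., 2017; Blaschzyk and Steinwart, 2022). Consistency is known for more general losses (Dumpert, 2017). These papers analyze the patched fit as a new estimator. Hsieh et al. (2014) compare it with the central support vector machine, with a bound that involves the total kernel mass between different parts.

We prove that a small overlap makes the two estimators agree to any polynomial accuracy. The precise assumptions are in Section 2.

- **Gaussian and Matérn kernels (Theorem 1).** The result is deterministic and covers every convex loss that is Lipschitz or nonnegative. Suppose the loss scale divided by the regularization parameter is polynomial in $N$. Then accuracy $N^{-A}$ is reached with order $\gamma^{-d}(\log N)^{-3d/2}$ machines for the Gaussian kernel, and order $\gamma^{-d}(\log N)^{-d}$ machines for Matérn kernels. The corresponding overlaps are necessary in the worst case (Proposition 2).

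- **A fixed Sobolev kernel of integer order $k>d/2$ (Theorem 3).** Such a kernel couples the whole domain, so locality has to come from the data. Let $D=\lambda^{-d/(2k)}$ be the order of the effective dimension. For Lipschitz losses with regular design and noise, accuracy $N^{-A}$ holds when $m\le D/\mathrm{polylog}(N)$ and $D\le N/\mathrm{polylog}(N)$. The target need only be bounded. Proposition 3 gives a matching limit, up to logarithms, for methods that answer a query from one machine.

- **Supremum-norm rates (Theorem 2).** In the Sobolev setting, the central estimator attains the rate $(\log N/N)^{\beta/(2\beta+d)}$ for targets of Hölder order $\beta\le k$. The loss need not be differentiable. For comparison, Hou and Li (2026) treat least squares, and Shang and Cheng (2013) develop pointwise and uniform theory for smoothing splines with smooth likelihoods.

For linear methods, decay of influence is classical. See Silverman (1984) and Nychka (1995) for smoothing splines, Hangelbroek et al. (2010) for interpolation, and Demko et al. (1984) for band matrices. For smooth optimization problems it holds at rates that depend on conditioning (Rebeschini and Tatikonda, 2019; Shin et al., 2022). These results do not apply to the hinge or quantile loss, whose curvature is everywhere zero or infinite.

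Two arguments overcome this. Lemma 1 uses only the monotonicity of subgradients. It combines the exponential weights of Combes and Thomas (1973) with a frequency-domain positivity condition in the spirit of Zames (1966). Lemma 6 shows that noise forces curvature to be present in every small cube, at the fitted residuals. The link between this curvature and Stein's (1981) identity underlies the degrees-of-freedom formula of Li et al. (2007). We need a local version with exponentially small failure probability, and obtain it from a nonlinear change of variables, a device familiar from Ramer (1974). The use of the Bregman divergence in Lemma 5 follows Lian and Guo (2026).

Section 2 defines the method and the assumptions. Section 3 states the results, and Section 4 discusses their limits. Appendix A contains the proofs and Appendix B the lower bounds.

*Notation:* $\mathcal X=[0,1]^d$ and $L=\log N$. For $W\subset\mathcal X$, the set $W^R$ consists of the points of $\mathcal X$ at $\ell_\infty$-distance less than $R$ from $W$. The law of $(x,y)$ is $P$, and the empirical measure is $P_N$. Unmarked spatial integrals are Lebesgue integrals over $\mathcal X$, and $|T|$ is the volume of a cube $T$. We write $|\nabla^ku|^2=\sum_{|\alpha|=k}(D^\alpha u)^2$. Primes on functions of two arguments refer to the second argument. The positive constants $c,C$ may change from line to line.

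## 2. One-shot distributed learning by location

Let $\mathcal H$ be an RKHS on $\mathcal X$, and let $\ell(y,z)$ be finite and convex in $z$. For a weight $\omega:\mathcal X\to[0,1]$, define

$$\hat f_\omega=\arg\min_{f\in\mathcal H}\ \frac1N\sum_{i=1}^N\omega(x_i)\,\ell(y_i,f(x_i))+\lambda\|f\|_{\mathcal H}^2.\tag{1}$$

The central estimator $\hat f$ corresponds to $\omega\equiv1$. A function solves (1) if and only if there are subgradients $\theta_i$ of $\ell(y_i,\cdot)$ at $\hat f_\omega(x_i)$ such that

$$2\lambda\langle\hat f_\omega,v\rangle_{\mathcal H}+\frac1N\sum_i\omega(x_i)\theta_iv(x_i)=0\qquad\text{for all }v\in\mathcal H.\tag{2}$$

Let $m$ be the $d$-th power of an integer. Cut $\mathcal X$ into cubic *blocks* $W_1,\dots,W_m$ of side $R=m^{-1/d}$. Machine $j$ receives the observations in $W_j^R$ and computes $\hat f_j$, the solution of (1) with $\omega$ the indicator of $W_j^R$. The distributed estimator is

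$$\bar f(x)=\hat f_j(x),\qquad x\in W_j.$$

Each observation goes to at most $3^d$ machines, and the machines never communicate with each other. A machine holding $n_j$ observations runs the ordinary algorithm with the same kernel and the parameter $\lambda N/n_j$.

Our first result uses two assumptions, neither of which is probabilistic.

**(A1)** Either $\ell(y,\cdot)$ is $G$-Lipschitz for all $y$, or $\ell\ge0$ and $G=N^{-1}\sum_i\max\{\ell(y_i,1),\ell(y_i,-1)\}$.

**(A2)** The kernel is $K((x-x')/\gamma)$, where $K(x)=\int_{\mathbb R^d}e^{i\xi\cdot x}S(\xi)\,d\xi$. The probability density $S$ is proportional to $e^{-|\xi|^2/2}$ (Gaussian), or to $(1+|\xi|^2)^{-\nu}$ with $\nu>d/2$ (Matérn).

For a fixed kernel we use the following assumptions instead.

**(B1)** $\mathcal H$ is the Sobolev space with $\langle f,g\rangle_{\mathcal H}=\sum_{|\alpha|\le k}\int D^\alpha f\,D^\alpha g$, for an integer $k>d/2$. The sample is i.i.d., and $x$ has a density $p$ on $\mathcal X$ that is bounded away from zero and infinity.

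**(B2)** The loss is $G$-Lipschitz in $z$. The conditional risk $F(x,z)=E[\ell(y,z)-\ell(y,0)\mid x]$ is twice continuously differentiable in $z$, and its minimizer $f_0(x)$ is bounded. For each $M$, the function $F''$ is bounded away from zero and infinity on $\mathcal X\times[-M,M]$.

**(B3)** One of the following holds.

- (i) The loss is twice continuously differentiable in $z$, and $\inf_{y,\,|z|\le M}\ell''(y,z)>0$ for each $M$.
- (ii) $\ell(y,z)=\rho(y-z)$, and $y$ has a positive, twice continuously differentiable conditional density $q(\cdot|x)$ on $\mathbb R$ with $\partial_y^2\log q(y|x)\ge-C_0$.

Assumption (B2) is a pointwise form of the quadratic risk condition of Lian and Guo (2026). Assumption (B1) is more specific than their conditions on the RKHS, and (B3)(ii) asks more of the noise density than they do. On the other hand, we need no source condition, and $\rho$ may have any kinks or flat parts.

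**Proposition 1.** *Assumptions (B2) and (B3) hold in the following cases.*

*(a) The loss is logistic, and $P(y=1|x)$ is bounded away from 0 and 1.*

*(b) $\ell(y,z)=\rho(y-z)$, where $\rho$ is convex and Lipschitz and $\rho(t)\to\infty$ as $|t|\to\infty$. The response is $y=g(x)+s(x)\epsilon$, with $g$ bounded and $s$ bounded away from zero and infinity. The error $\epsilon$ is independent of $x$ and has a Gaussian, logistic or Student distribution.*

Case (b) includes the quantile, Huber and $\varepsilon$-insensitive losses.

## 3. Main results

If two data sets agree in a region, the difference of their estimators has, at each observation there, a value and a coefficient whose product is nonpositive. The first lemma turns this sign condition into decay.

**Lemma 1.** *Let $K(x)=\int e^{i\xi\cdot x}S(\xi)\,d\xi$ for an even probability density $S$. Let $a>0$ and $0<c_1\le c_2$. Suppose that for each $v\in\{\pm ae_1,\dots,\pm ae_d\}$,*

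$$e^{v\cdot x}K(x)=\int e^{i\xi\cdot x}\Lambda_v(\xi)S(\xi)\,d\xi,$$

*where $|\Lambda_v|\le c_2$, and $\operatorname{Re}\Lambda_v\ge c_1$ outside a set of $S$-probability at most $\eta$. If $u=\sum_i\sigma_iK(\cdot-x_i)$ satisfies $\sigma_iu(x_i)\le0$ whenever $|x_i|_\infty<R$, then*

$$|u(0)|\le c_2\Big(\frac{2d}{c_1}\Big)^{1/2}\big(e^{-2aR}+4dc_2\eta\big)^{1/2}\sum_i|\sigma_i|.$$

**Theorem 1.** *Assume (A1) and (A2), and let $R=m^{-1/d}$. For every data set and all $\lambda,\gamma>0$, the Gaussian kernel satisfies*

$$\|\bar f-\hat f\|_\infty\le\frac{10\,dG}{\lambda}\exp\Big\{-\frac14\Big(\frac R\gamma\Big)^{2/3}\Big\}.$$

*For the Matérn kernel and any $a\in(0,1)$ with $\nu\arcsin a<\pi/2$,*

$$\|\bar f-\hat f\|_\infty\le C(d,\nu,a)\,\frac G\lambda\,e^{-aR/\gamma}.$$

**Corollary 1.** *Assume (A1), (A2), $N\ge2$ and $G/\lambda\le N^A$ for some $A>0$. Then $\|\bar f-\hat f\|_\infty\le N^{-A}$ if $m\le c\gamma^{-d}L^{-3d/2}$ in the Gaussian case, or $m\le c\gamma^{-d}L^{-d}$ in the Matérn case. The constant $c$ depends only on $A$, $d$ and $\nu$.*

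**Remark 1.** Under Corollary 1, the hinge risks of $\bar f$ and $\hat f$ differ by at most $N^{-A}$ for every distribution. The hinge-risk bounds of Steinwart and Scovel (2007) and Hamm and Steinwart (2021) therefore carry over, together with the classification rates derived from them. Since Theorem 1 is deterministic, $\lambda$ and $\gamma$ may depend on the data.

We now turn to the Sobolev kernel. Put

$$h=\lambda^{1/(2k)},\qquad\delta=\Big(\frac L{Nh^d}\Big)^{1/2},\qquad\kappa=\max\Big\{\frac{10k}{2k-d},\ 4+\frac{4k}{d^2}\Big\}.$$

The effective dimension has order $h^{-d}$. **In the rest of this section we assume (B1), (B2) and**

$$Nh^d\ge L^\kappa,\qquad h\le L^{-\kappa}.\tag{3}$$

The number $A>0$ is arbitrary and fixed, and all statements hold for $N\ge N_0$. The constants and $N_0$ depend only on $A,d,k$ and the bounds in the assumptions.

For $x_0\in\mathcal X$ and $0<b\le1$, define

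$$\psi_{x_0,b}(x)=\exp\Big\{-\varepsilon_0\big(1+|x-x_0|^2/b^2\big)^{1/2}\Big\},\qquad e_b(u)=\sum_{|\alpha|\le k}b^{2|\alpha|}(D^\alpha u)^2.$$

**Lemma 2.** *There is $\varepsilon_0=\varepsilon_0(d,k)\in(0,1]$ such that, for $\psi=\psi_{x_0,b}$ and all $u\in\mathcal H$,*

$$c\,b^du(x_0)^2\le\int\psi\,e_b(u)\le C\Big(b^{2k}\langle u,\psi u\rangle_{\mathcal H}+\int\psi u^2\Big).$$

Let $f_\lambda$ minimize $EF(x,f(x))+\lambda\|f\|_{\mathcal H}^2$.

**Lemma 3.** *We have $\|f_\lambda\|_\infty\le C$. Moreover, suppose $\eta\le1$ and $g\in\mathcal H$ satisfy $\|g-f_0\|_\infty\le\eta$ and $h^k\|D^\alpha g\|_\infty\le\eta$ for all $|\alpha|\le k$. Then $\|f_\lambda-f_0\|_\infty\le C\eta$.*

Fix a partition of $\mathcal X$ into congruent cubes with side in $[h/2,h]$, which we call *cells*. For a cell $Q$, put $\|u\|_Q^2=h^{-d}\int_Qe_h(u)$. Let $\theta^*(x,y)$ be the right derivative of $\ell(y,\cdot)$ at $f_\lambda(x)$.

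**Lemma 4.** *With probability at least $1-N^{-A}$, the following hold for all cells $Q$, both $f_*\in\{0,f_\lambda\}$, and all $u\in\mathcal H$ with $\|u\|_Q\le2^N$:*

$$\big|(P_N-P)1_Q\{\ell(y,f_*+u)-\ell(y,f_*)\}\big|\le C\delta h^d(\|u\|_Q+\delta),$$

$$\big|(P_N-P)1_Q\theta^*u\big|\le C\delta h^d\|u\|_Q.$$

Call a nonrandom triple $(W,R,\omega)$ *admissible* if

- $W\subset\mathcal X$ and $hL^\kappa\le R\le1$;
- $\omega:\mathcal X\to[0,1]$ is constant on cells and equals 1 on $W^R$;
- $\int\omega\le(5R)^d$.

Cell boundaries are null sets and are ignored.

**Lemma 5.** *On the event of Lemma 4, every admissible triple satisfies $|\hat f_\omega-f_\lambda|\le C\delta$ on $W^{R/2}$.*

Lemma 5 compares estimators only up to the statistical error $\delta$. To go below this level, we need curvature of the empirical loss at the fitted values. The next lemma is the main step.

**Lemma 6.** *Assume also (B3). In case (ii), suppose that $\rho$ has a bounded continuous second derivative. Let $(W,R,\omega)$ be admissible, and let $T\subset W^{R/2}$ be a nonrandom cube of side at least $hL^{4k/d^2}$. With probability at least $1-N^{-A}$,*

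$$\frac1N\sum_{x_i\in T}\ell''\big(y_i,\hat f_\omega(x_i)\big)\ge c|T|.$$

*Neither $c$ nor $N_0$ depends on the size or the modulus of continuity of $\rho''$.*

**Remark 2.** The last sentence lets us pass to nonsmooth losses. For a slightly smoothed quantile loss, $\rho''$ is an arbitrarily narrow spike. The lemma then implies that the cube contains an observation that is almost exactly interpolated. Such observations pin the fit and screen it from distant data. A uniform law of large numbers cannot give this, because a typical function near $f_\lambda$ has no residual in the spike.

**Theorem 2.** *Assume (B1), (B2) and (3). With probability at least $1-N^{-A}$, we have $\|\hat f-f_\lambda\|_\infty\le C\delta$. If $f_0$ belongs to a Hölder ball of order $\beta\in(0,k]$, then on the same event*

$$\|\hat f-f_0\|_\infty\le C\Big\{\Big(\frac{\log N}{Nh^d}\Big)^{1/2}+h^\beta\Big\},$$

*where $C$ and $N_0$ also depend on the ball.*

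**Theorem 3.** *Assume (B1)–(B3), $Nh^d\ge(\log N)^\kappa$ and*

$$m\le\frac{h^{-d}}{(\log N)^{\kappa d}}.$$

*Then for every $A>0$ and all $N\ge N_0$,*

$$E\|\bar f-\hat f\|_\infty\le N^{-A}.$$

Combining the two theorems with Markov's inequality gives the following.

**Corollary 2.** *Assume (B1)–(B3), and let $f_0$ belong to a Hölder ball of order $\beta\in(0,k]$. Take $h=(\log N/N)^{1/(2\beta+d)}$ and $m\le h^{-d}(\log N)^{-\kappa d}$. For large $N$, with probability at least $1-N^{-A}$,*

$$\|\bar f-f_0\|_\infty\le C(\log N/N)^{\beta/(2\beta+d)}.$$

This is the minimax rate for regression with Gaussian noise (Stone, 1982).

**Remark 3.** Theorem 3 transfers every $L^p$ bound and every pointwise limit theorem at a polynomial rate from $\hat f$ to $\bar f$. By a union bound, $\lambda$ may be selected from a fixed grid of polynomial size whose members satisfy the hypotheses. Bounds in the RKHS norm do not transfer, since $\bar f$ is defined piecewise.

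**Remark 4.** Splitting by location can be combined with averaging. Apply Theorem 3 within each of $m_0$ random groups of size $n$, assuming $nh^d\ge N^c$. The averaged estimator is then reproduced to accuracy $N^{-A}$ by $m_0m$ machines. In this setting, any admissible number of random groups is thus multiplied by the effective dimension, up to logarithms.

For example, take the quantile loss with $d=1$, $k=2$, $f_0\in\mathcal H$ and $\lambda\asymp N^{-4/5}$. Corollary 2 of Lian and Guo (2026) allows order $N^{9/95}$ machines. Up to logarithms, Theorem 3 allows $N^{1/5}$, and the combination allows $N^{28/95}$.

## 4. Conclusions

In the settings above, a kernel machine is a local rule up to a negligible error. Its range is set by the bandwidth for Gaussian and Matérn kernels, and by $\lambda^{1/(2k)}$ for a fixed Sobolev kernel. One round of independent computations on overlapping regions therefore returns the central estimator, even when the loss is not differentiable.

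The method requires that observations can be assigned by location. Its overhead grows exponentially with $d$, the exponent $\kappa$ is not optimized, and we have not studied its performance numerically. The hinge loss is covered by Theorem 1 but not by Theorem 3. Extending Lemma 6 to discrete responses with a nonsmooth loss remains open.

## Appendix A: Proofs of the results in Sections 2 and 3

**Proof of Proposition 1.** In case (a), $\ell''=F''=e^z/(1+e^z)^2$, and $f_0$ is the log-odds, which is bounded.

In case (b), the three log-densities have bounded second derivatives, so (B3)(ii) holds. Also

$$F'(x,z)=-E[\rho'(y-z)|x],\qquad F''(x,z)=\int q(z+t|x)\,d\rho'(t),$$

where $d\rho'$ is a finite nonzero measure. Uniformly in $x$, the density $q$ is bounded above, and it is bounded below on compact sets. This gives the bounds on $F''$. Finally, $\rho'(-\infty)<0<\rho'(\infty)$ and the conditional laws are uniformly tight. Hence $F'(x,\cdot)$ changes sign within a fixed interval. □

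**Proof of Lemma 1.** Let $M=\sum_i|\sigma_i|$ and $w(x)=\sum_ve^{2v\cdot x}$. Then $w(x)\ge e^{2a|x|_\infty}\ge1$. Define

$$\tau_i^v=\frac{e^{v\cdot x_i}\sigma_i}{w(x_i)},\qquad\hat\tau^v(\xi)=\sum_j\tau_j^ve^{i\xi\cdot x_j},\qquad E_v=\int|\hat\tau^v|^2S\,d\xi.$$

Since $e^{v\cdot x}\le w(x)$, we have $|\hat\tau^v|\le M$. The sign condition and $|u|\le M$ give

$$\sum_i\frac{\sigma_iu(x_i)}{w(x_i)}\le M^2e^{-2aR}.$$

Now $\sigma_j=\sum_ve^{v\cdot x_j}\tau_j^v$, and $\sigma_i/w(x_i)=e^{-v\cdot x_i}\tau_i^v$ for each $v$. The left side therefore equals

$$\sum_v\sum_{i,j}\tau_i^v\tau_j^v\,e^{v\cdot(x_j-x_i)}K(x_j-x_i)=\sum_v\int\operatorname{Re}\Lambda_v\,|\hat\tau^v|^2S\,d\xi\ \ge\ \sum_v\big(c_1E_v-2c_2\eta M^2\big).$$

Thus $c_1\sum_vE_v\le M^2(e^{-2aR}+4dc_2\eta)$. Finally,

$$u(0)=\sum_v\sum_j\tau_j^ve^{v\cdot x_j}K(x_j)=\sum_v\int\Lambda_v\hat\tau^vS\,d\xi,$$

so the Cauchy–Schwarz inequality gives $|u(0)|\le c_2(2d\sum_vE_v)^{1/2}$. □

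**Proof of Theorem 1 and Corollary 1.** We first show that the subgradients in (2) satisfy $N^{-1}\sum_i\omega(x_i)|\theta_i|\le G$. This is clear for a Lipschitz loss. For a nonnegative loss, the subgradient inequality at $z=\pm1$ gives

$$|\theta_i|\le\max\{\ell(y_i,1),\ell(y_i,-1)\}+\theta_i\hat f_\omega(x_i).$$

By (2), $\sum_i\omega(x_i)\theta_i\hat f_\omega(x_i)\le0$, and the claim follows.

Fix a point of $W_j$. Move it to the origin and rescale so that $\gamma=1$, which replaces $R$ by $R/\gamma$. Let $\theta_i$ and $\tilde\theta_i$ be the subgradients for $\hat f$ and $\hat f_j$, with $\tilde\theta_i=0$ for observations not held by machine $j$. By (2),

$$u=\hat f-\hat f_j=\sum_i\sigma_iK(\cdot-x_i),\qquad\sigma_i=-\frac{\theta_i-\tilde\theta_i}{2\lambda N},\qquad\sum_i|\sigma_i|\le\frac G\lambda.$$

If $|x_i|_\infty<R$, observation $i$ occurs in both problems. Monotonicity of subgradients then gives $\sigma_iu(x_i)\le0$.

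It remains to check the conditions of Lemma 1, where $\Lambda_v(\xi)=S(\xi+iv)/S(\xi)$.

For the Gaussian kernel, $\Lambda_v(\xi)=e^{a^2/2-i\xi\cdot v}$. If $R\ge1$, take $a=R^{-1/3}$. Since $\cos1>1/2$, we may use $c_1=1/2$, $c_2=e^{1/2}$ and $\eta=e^{-1/(2a^2)}$. Lemma 1 gives $|u(0)|\le10d(G/\lambda)e^{-R^{2/3}/4}$. If $R<1$, the same bound follows from $|u|\le G/\lambda$.

For the Matérn kernel, $K(x)$ decays like $e^{-|x|}$ times a power of $|x|$, so the formula for $\Lambda_v$ is valid for $a<1$. Put $\zeta=1+|\xi|^2-a^2+2i\xi\cdot v$. Then $\Lambda_v=\{\zeta/(1+|\xi|^2)\}^{-\nu}$, and

$$1-a^2\le\frac{|\zeta|}{1+|\xi|^2}\le2,\qquad|\tan\arg\zeta|\le\frac{2a|\xi|}{1-a^2+|\xi|^2}\le\frac a{\sqrt{1-a^2}}.$$

Hence $|\arg\zeta|\le\arcsin a$. We may use $c_1=2^{-\nu}\cos(\nu\arcsin a)$, $c_2=(1-a^2)^{-\nu}$ and $\eta=0$.

Corollary 1 follows by substituting $R=m^{-1/d}$. □

**Conventions for the remaining proofs.** By (3), $h\ge N^{-1/d}$, and both $h$ and $\delta$ tend to zero. We call a quantity *negligible* if its absolute value is at most $N^Ce^{-cL^2}$. The first-order condition for $f_\lambda$ is

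$$2\lambda\langle f_\lambda,v\rangle_{\mathcal H}+P\theta^*v=0,\qquad E[\theta^*|x]=F'(x,f_\lambda(x)).\tag{4}$$

By (2), (4) and the Lipschitz condition, the $\mathcal H$-norms and supremum norms of $\hat f_\omega$ and $f_\lambda$ are at most $C/\lambda\le N^C$.

We use the Sobolev embedding $H^k\subset C^{0,1/4}$ on the unit cube, which holds because $k-d/2\ge1/2$. We also use the equivalence there of the $H^k$ norm with $\|u\|_{L^1}+\|\nabla^ku\|_{L^2}$ (Adams and Fournier, 2003). By scaling, every cube $Q$ with side in $[b/2,b]$ satisfies

$$b^d\sup_Qu^2\le C\int_Qe_b(u)\le C\int_Q\big(u^2+b^{2k}|\nabla^ku|^2\big).\tag{5}$$

Using $\sqrt t\le1+t$, every cell satisfies

$$\sup_Q|u|\le C\|u\|_Q\le Ch^{-d}\Big(\int_Q|u|+\lambda\int_Q|\nabla^ku|^2+h^d\Big).\tag{6}$$

**Proof of Lemma 2.** For $1\le|\alpha|\le k$ we have $|D^\alpha\psi|\le C\varepsilon_0b^{-|\alpha|}\psi$. Also $\psi$ varies by a bounded factor on any cube of side at most $b$. These constants are uniform over $\varepsilon_0\le1$. Leibniz's rule and $b\le1$ give

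$$b^{2k}\langle u,\psi u\rangle_{\mathcal H}\ge b^{2k}\int\psi|\nabla^ku|^2-C\varepsilon_0\int\psi\,e_b(u).$$

Summing (5) with weights over a partition of $\mathcal X$ gives

$$\int\psi\,e_b(u)\le C\int\psi\big(u^2+b^{2k}|\nabla^ku|^2\big).$$

For small $\varepsilon_0$, these two displays prove the second inequality of the lemma. The first follows from (5) and $\psi(x_0)\ge e^{-1}$. □

From now on $\varepsilon_0$ is fixed, so that $\int\psi_{x_0,b}\le Cb^d$.

**Proof of Lemma 3.** By (B2), $F'(x,z)\operatorname{sign}(z)\ge c$ outside a fixed interval. Together with $F(x,0)=0$, $|F'|\le G$ and convexity, this gives

$$p(x)\,zF'(x,z)\ge p(x)F(x,z)\ge c|z|-C.\tag{7}$$

Comparing $f_\lambda$ with 0 yields $\lambda\|f_\lambda\|_{\mathcal H}^2+\int|f_\lambda|\le C$. By (6), $M:=\|f_\lambda\|_\infty\le Ch^{-d}$. We may suppose that $M>0$.

Let $x_0$ maximize $|f_\lambda|$. With $c$ as in (7), set $b^{2k}=2\lambda M/c$. Then $b^{2k}\le Ch^{2k-d}\le1$. Take $\psi=\psi_{x_0,b}$ and $v=\psi f_\lambda$ in (4). Using (7) and $|f_\lambda|\ge f_\lambda^2/M$, we obtain

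$$b^{2k}\langle f_\lambda,\psi f_\lambda\rangle_{\mathcal H}+\int\psi f_\lambda^2\le CMb^d.$$

Lemma 2 gives $M^2\le CM$, which proves the first claim.

For the second claim, put $u=f_\lambda-g$ and let $x_0$ be arbitrary. By (4),

$$2\lambda\langle u,\psi u\rangle_{\mathcal H}+\int\psi\{F'(x,f_\lambda)-F'(x,g)\}u\,p=-2\lambda\langle g,\psi u\rangle_{\mathcal H}-\int\psi F'(x,g)u\,p.$$

The integral on the left is at least $c\int\psi u^2$, with $c\le1$. Choose $\psi=\psi_{x_0,b}$ with $b^{2k}=2\lambda/c$, so that $h\le b\le Ch$, and put $I=\int\psi\,e_b(u)$.

Since $|F'(x,g)|\le C\eta$ and $\lambda\|D^\alpha g\|_\infty\le\eta h^k$, the right side is at most

$$C\eta\int\psi\,e_b(u)^{1/2}\le C\eta\,b^{d/2}I^{1/2}.$$

Lemma 2 gives $I\le C\eta^2b^d$, and then $|u(x_0)|\le C\eta$. □

**Proof of Lemma 4.** Fix $Q$ and a radius $t>0$, and consider either class of functions with $\|u\|_Q\le t$. By (6), point evaluations on $Q$ are uniformly bounded in the Hilbert norm $\|\cdot\|_Q$. So the functions in the class are bounded by $Ct$ and have variance at most $Ct^2h^d$.

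Symmetrization and contraction (Koltchinskii, 2011) bound the expected supremum of $|P_N-P|$ by

$$C\,E\sup_{\|u\|_Q\le t}\Big|\frac1N\sum_i\epsilon_i1_Q(x_i)u(x_i)\Big|\le Ct\sqrt{h^d/N},$$

where the $\epsilon_i$ are independent random signs.

By Talagrand's inequality (Bousquet, 2002), with probability at least $1-e^{-z}$ the supremum is at most twice its mean plus $Ct\{(h^dz/N)^{1/2}+z/N\}$. For $z=(A+3)L$, the resulting bound is $Ct\delta h^d$.

Take a union bound over the $O(N)$ cells and the $O(N)$ radii $t=2^j\delta\le2^{N+1}$, $j\ge0$. This proves the first inequality. The second follows from a single radius by homogeneity. □

**Proof of Lemma 5.** Write $f=\hat f_\omega$ and $u=f-f_\lambda$.

*Step 1: a crude bound.* Compare $f$ with 0 in (1), and let $\omega_Q$ be the value of $\omega$ on $Q$. By (7) and Lemma 4,

$$0\ge\lambda\|f\|_{\mathcal H}^2+\sum_Q\omega_Q\Big(c\int_Q|f|-Ch^d-C\delta h^d\|f\|_Q\Big).$$

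Since $\delta\to0$, inequality (6) lets us absorb the last term. Hence

$$\lambda\|f\|_{\mathcal H}^2+\int\omega|f|\le CR^d.$$

By (6) and Lemma 3, $|u|\le M_0:=C(R/h)^d$ on $W^R$.

*Step 2: improving a bound.* Let $1\le M\le M_0$. Put $b^{2k}=2\lambda M/c_3$, where $c_3\le1$ is the constant in (8) below. The definition of $\kappa$ gives

$$h\le b\le CR\,(h/R)^{1-d/(2k)}\le CRL^{-5}.$$

Suppose that $\omega=1$ and $|u|\le M$ within $\ell_\infty$-distance $bL^2$ of $x_0$. We claim that $|u(x_0)|\le CM\delta$.

Let $\psi=\psi_{x_0,b}$. Subtracting (4) from (2), with $v=\psi u$, gives

$$2\lambda\langle u,\psi u\rangle_{\mathcal H}+P_N\omega\theta\psi u-P\theta^*\psi u=0.$$

On cells not contained in this neighborhood of $x_0$, we have $\psi\le e^{-cL^2}$. Their contributions to the last two terms, and to $\int\psi u^2$, are negligible. Every other cell $Q$ contributes

$$P_N1_Q\psi(\theta-\theta^*)u+(P_N-P)1_Q\theta^*\psi u.$$

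By convexity, $(\theta-\theta^*)u\ge\mathcal D\ge0$, where

$$\mathcal D=\ell(y,f)-\ell(y,f_\lambda)-\theta^*u$$

is the Bregman divergence. By (B2), Lemma 3 and convexity,

$$P1_Q\mathcal D\ge c\int_Q\min(u^2,|u|)\ge\frac cM\int_Qu^2.$$

Put $\psi_Q=\inf_Q\psi$. Since $b\ge h$, we have $\psi\le C\psi_Q$ on $Q$ and $\|\psi u\|_Q\le C\psi_Q\|u\|_Q$, with constants independent of $b$. Apply Lemma 4 to $\mathcal D$ and to $\theta^*\psi u$. The contribution of $Q$ is then at least

$$\frac{c_3}M\int_Q\psi u^2-C\delta h^d\psi_Q(\|u\|_Q+\delta).\tag{8}$$

Let $I=\int\psi\,e_b(u)$. Since $e_h\le e_b$, the Cauchy–Schwarz inequality gives $\sum_Qh^d\psi_Q\|u\|_Q\le Cb^{d/2}I^{1/2}$. Sum (8), multiply by $M/c_3$ and apply Lemma 2. This yields

$$I\le CM\delta\,b^{d/2}I^{1/2}+CM\delta^2b^d.$$

The negligible terms have been absorbed because $\delta^2b^d\ge1/N$. Thus $I\le CM^2\delta^2b^d$, and Lemma 2 proves the claim.

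*Step 3: iteration.* For large $N$ we have $C\delta\le1/2$. Step 2 therefore replaces a bound $M$ on $W^{R'}$ by $\max(1,M/2)$, at the cost of reducing $R'$ by at most $CRL^{-3}$. After $O(L)$ rounds the bound is 1, and one more round makes it $C\delta$. The total reduction is $O(RL^{-2})$, which is less than $R/2$. □

**Proof of Lemma 6.** We use Lemma 5, and the concentration bounds below, with $A+2$ in place of $A$.

In case (i), $\hat f_\omega$ is bounded on $T$ by Lemmas 3 and 5. By Chernoff's bound, $T$ contains at least $cN|T|$ observations, and the claim follows. We now treat case (ii).

*Step 1: test functions.* Let $b=hL^{-2/d}$ and $n_0=Nb^d$. Then $n_0\ge L^3$ and $\sqrt{n_0}\,\delta=L^{-1/2}$. Place $J$ disjoint cubes of side $b$ inside $T$, with

$$J\ge2^{-d}|T|/b^d\ge2^{-d}L^{2+4k/d}.$$

Let $\chi_1,\dots,\chi_J$ be rescaled copies of a fixed nonzero smooth bump with values in $[0,1]$, one supported inside each cube. They are orthogonal in $\mathcal H$, and $\|\chi_j\|_{\mathcal H}^2\le Cb^{d-2k}$.

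Define the $N\times J$ matrix $\Phi_{ij}=\chi_j(x_i)/\sqrt{n_0}$. By Bernstein's inequality, with the required probability each small cube contains at most $Cn_0$ inputs and $c\le\sum_i\Phi_{ij}^2\le C$ for all $j$. We condition on inputs with these properties.

*Step 2: a change of variables.* Regard $\sigma_i=\omega(x_i)\rho'(y_i-\hat f_\omega(x_i))$ as a function of $\mathbf y=(y_1,\dots,y_N)$. Let $\Gamma$ be the kernel matrix divided by $2\lambda N$, and let $H$ be the diagonal matrix with entries $\omega(x_i)\rho''(y_i-\hat f_\omega(x_i))$.

By (2), the vector of fitted values is $\Gamma\sigma$. The implicit function theorem shows that $\sigma$ is continuously differentiable, with Jacobian $\Sigma=(I+H\Gamma)^{-1}H$. This matrix is symmetric, and solving a weighted ridge problem gives

$$v^\top\Sigma v=\min_{g\in\mathcal H}\Big\{\sum_iH_{ii}(v_i-g(x_i))^2+2\lambda N\|g\|_{\mathcal H}^2\Big\}.$$

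Taking $g=0$ shows that $0\preceq\Sigma\preceq H$. Taking $v=\Phi a$ and $g=\sum_ja_j\chi_j/\sqrt{n_0}$ shows that

$$\Phi^\top\Sigma\Phi\preceq C\lambda b^{-2k}I=CL^{4k/d}I.$$

We can therefore choose $\tau=cL^{-4k/d}$ so that $\tau\Phi^\top\Sigma\Phi\preceq I/2$ for every $\mathbf y$.

Let $\sigma_i^*=\rho'(y_i-f_\lambda(x_i))$. With expectations taken given the inputs, define

$$Z=\Phi^\top(\sigma-E\sigma^*),\qquad Z^*=\Phi^\top(\sigma^*-E\sigma^*),\qquad\Psi(\mathbf y)=\mathbf y-\tau\Phi Z(\mathbf y).$$

The map $\Psi$ is injective. Indeed, $\Psi(\mathbf y)=\Psi(\mathbf y')$ implies $\mathbf y'=\mathbf y+\Phi a$ with

$$a=\tau\Phi^\top\{\sigma(\mathbf y+\Phi a)-\sigma(\mathbf y)\}.$$

The choice of $\tau$ gives $|a|\le|a|/2$, so $a=0$.

Put $\mathcal S=n_0^{-1}\sum_{x_i\in T}H_{ii}$. Then $\operatorname{tr}(\Phi^\top\Sigma\Phi)\le\operatorname{tr}(\Phi^\top H\Phi)\le\mathcal S$. Since $1-t\ge e^{-2t}$ on $[0,1/2]$,

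$$\det\nabla\Psi=\det(I-\tau\Phi^\top\Sigma\Phi)\ge e^{-2\tau\mathcal S}.$$

Let $\zeta_i=-\partial_y\log q(y_i|x_i)$ and $V=\Phi^\top\zeta$. By (B3)(ii),

$$q(y_i-t|x_i)\ge q(y_i|x_i)\exp(t\zeta_i-C_0t^2/2)\qquad\text{for all }t\in\mathbb R.\tag{9}$$

Write $\mathbf q$ for the joint conditional density of $\mathbf y$. Injectivity gives $\int\mathbf q(\Psi(\mathbf y))\det\nabla\Psi\,d\mathbf y\le1$. Combining this with (9), the determinant bound and $|\Phi Z|^2\le C|Z|^2$, we get

$$E\exp\big\{\tau\langle V,Z\rangle-C\tau^2|Z|^2-2\tau\mathcal S\big\}\le1.$$

By Markov's inequality, with probability at least $1-N^{-A-2}$,

$$2\mathcal S\ge\langle V,Z\rangle-C\tau|Z|^2-(A+2)L/\tau.\tag{10}$$

*Step 3: estimating the right side.* Integrating (9) gives $Ee^{t\zeta_i}\le e^{C_0t^2/2}$, so $\zeta_i$ is centered and sub-Gaussian. The variables $\sigma_i^*$ are bounded by $G$. Integration by parts gives

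$$E\zeta_i\sigma_i^*=E\rho''(y_i-f_\lambda(x_i))=F''(x_i,f_\lambda(x_i))\ge c.$$

The pairs $(V_j,Z_j^*)$ are independent because the bumps have disjoint supports. Their coordinates are uniformly sub-Gaussian, and $EV_jZ_j^*\ge c$. Bernstein's inequality for sub-exponential variables (Vershynin, 2018) shows that, with probability at least $1-Ce^{-cJ}$,

$$\langle V,Z^*\rangle\ge cJ,\qquad|V|^2+|Z^*|^2\le CJ.$$

On the event of Lemma 5, monotonicity of $\rho'$ gives, for $x_i\in T$,

$$|\sigma_i-\sigma_i^*|\le\Delta_i:=\rho'(y_i-f_\lambda(x_i)+C\delta)-\rho'(y_i-f_\lambda(x_i)-C\delta).$$

The $\Delta_i$ are independent and lie in $[0,2G]$. By (B2), their means are at most $C\delta$. Another application of Bernstein's inequality gives, with the required probability,

$$\max_j|Z_j-Z_j^*|\le C\,\frac{n_0\delta+L}{\sqrt{n_0}}\le CL^{-1/2}.$$

Insert these bounds into (10). Since $\tau\to0$ and $L/\tau=o(J)$, we obtain $\mathcal S\ge cJ$. Finally, $\omega=1$ on $T$ and $n_0J\ge2^{-d}N|T|$, which proves the lemma. No constant has involved $\rho''$ except through the bounds on $F''$. □

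**Proof of Theorem 2.** Apply Lemma 5 with $W=\mathcal X$, $R=1$ and $\omega\equiv1$. This gives the first claim.

For the second, extend $f_0$ to a Hölder function on $\mathbb R^d$. Let $g$ be its convolution, at scale $h$, with a smooth compactly supported kernel of integral one whose moments of orders $1,\dots,k$ vanish. Taylor's theorem gives $\|g-f_0\|_\infty\le Ch^\beta$ and $\|D^\alpha g\|_\infty\le Ch^{\beta-k}$ for $|\alpha|\le k$. Now apply Lemma 3 with $\eta=Ch^\beta$. □

**Proof of Theorem 3.** The condition on $m$ says that $m^{-1/d}\ge hL^\kappa$, so (3) holds. Choose the cells to subdivide the blocks.

*Step 1: smoothing.* In case (B3)(ii), convolve $\rho$ with a smooth probability density supported in $[-\varepsilon,\varepsilon]$, where $\varepsilon\le1$. This convolves $F'(x,\cdot)$ with a density of the same support. Hence (B2) and (B3) hold with bounds independent of $\varepsilon$.

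The objective in (1) changes by at most $G\varepsilon$. By strong convexity, each minimizer moves by at most $(2G\varepsilon/\lambda)^{1/2}$ in $\mathcal H$. It is therefore enough to prove the theorem for the smoothed loss, with $N_0$ independent of $\varepsilon$, and then let $\varepsilon\to0$.

*Step 2: a path of problems.* Fix a block $W$ and a radius $R=2^lm^{-1/d}\le1$, with $l\ge0$ an integer. For $t\in[0,1]$, let $\omega_t$ equal 1 on $W^R$, equal $t$ on $W^{2R}\setminus W^R$, and vanish elsewhere. Each triple $(W,R,\omega_t)$ is admissible.

As $l$ increases, these paths join the estimator of the machine for $W$ to $\hat f$. There are at most $N$ blocks and $O(L)$ radii. So it suffices to show that, for every fixed $A'$ and uniformly in $W$, $R$ and $t$,

$$E\sup_W|g|\le N^{-A'},\qquad\text{where }g=\partial_t\hat f_{\omega_t}.\tag{11}$$

The path is continuously differentiable by the implicit function theorem. Differentiating (2) gives

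$$2\lambda\langle g,v\rangle_{\mathcal H}+\int gv\,d\mu=-P_N1_{W^{2R}\setminus W^R}\,\theta v.\tag{12}$$

Here $\mu$ is the nonnegative measure with mass $N^{-1}\omega_t(x_i)\ell''(y_i,\hat f_{\omega_t}(x_i))$ at $x_i$. Taking $v=g$ shows that $\|g\|_\infty\le C\|g\|_{\mathcal H}\le C/\lambda$ for every sample.

*Step 3: a Poincaré inequality.* Let $n_*$ be a large integer depending only on $d$ and $k$. Partition $\mathcal X$ into congruent cubes $U$ of side $b$, where

$$n_*hL^{4k/d^2}\le b\le2n_*hL^{4k/d^2}.$$

Split each $U$ into $n_*^d$ congruent cubes $T$. By Lemma 6 and a union bound, the event

$$\mathcal E_t=\{\mu(T)\ge c|T|\text{ for all these cubes }T\subset W^{R/2}\}$$

has probability at least $1-N^{-A''}$, for any fixed $A''$. We claim that on $\mathcal E_t$, every $U\subset W^{R/2}$ satisfies

$$\int_Ug^2\le C\Big(\int_Ug^2\,d\mu+b^{2k}\int_U|\nabla^kg|^2\Big).\tag{13}$$

Indeed, $\sum_{T\subset U}|T|\inf_Tg^2\le C\int_Ug^2\,d\mu$. By the Hölder embedding, the squared oscillation of $g$ on each $T\subset U$ is at most

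$$C(d,k)\,n_*^{-1/2}b^{-d}\int_U\big(g^2+b^{2k}|\nabla^kg|^2\big).$$

Therefore

$$\int_Ug^2\le C\int_Ug^2\,d\mu+C(d,k)\,n_*^{-1/2}\int_U\big(g^2+b^{2k}|\nabla^kg|^2\big).$$

Choosing $n_*$ large proves (13).

*Step 4: decay.* Work on $\mathcal E_t$ and fix $x_0\in W$. Put $B=bL$, so that $B\le CRL^{-3}$ by the definition of $\kappa$. Let

$$\psi=\psi_{x_0,B},\qquad I=\int\psi\,e_B(g),\qquad Y=\int\psi g^2\,d\mu\ge0.$$

On every cube $U$ not contained in $W^{R/2}$, we have $\psi\le e^{-cL^2}$. Take $v=\psi g$ in (12), and sum (13) with weights. Up to negligible terms, this gives

$$2\lambda\langle g,\psi g\rangle_{\mathcal H}\le-Y,\qquad\int\psi g^2\le CY+CL^{-2k}I.$$

By Lemma 2, again up to a negligible term,

$$cI\le\Big(C-\frac{B^{2k}}{2\lambda}\Big)Y+CL^{-2k}I.$$

Since $B^{2k}/\lambda\ge L^{2k}$, the coefficient of $Y$ is negative for large $N$. Hence $I$ is negligible. By Lemma 2, so is $g(x_0)$, uniformly in $x_0\in W$. We conclude that

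$$E\sup_W|g|\le N^Ce^{-cL^2}+C\lambda^{-1}N^{-A''}.$$

Taking $A''$ large proves (11). □

## Appendix B: On the optimal overlap and number of machines

The first result concerns any algorithm that sees only the observations near the query point.

**Proposition 2.** *Let $\ell(y,z)=|y-z|$, $\lambda>0$ and $0<\gamma\le R\le1$. For each kernel in (A2), there are two data sets with the same inputs whose responses agree wherever $|x_i|_\infty<R$, and whose central estimators differ at the origin by at least*

$$\lambda^{-1}e^{-33(R/\gamma)^{2/3}}\quad\text{(Gaussian)},\qquad c(d,\nu)\,\lambda^{-1}e^{-2R/\gamma}\quad\text{(Matérn)}.$$

Thus, for small $\lambda\varepsilon$, worst-case accuracy $\varepsilon$ requires an overlap of order $\gamma\log^{3/2}\{1/(\lambda\varepsilon)\}$ or $\gamma\log\{1/(\lambda\varepsilon)\}$, respectively, unless that already covers the domain. This matches Theorem 1.

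**Proof.** Rescale so that $\gamma=1$, and place all inputs on the first axis.

For the Matérn kernel, take one input at $Re_1$ with response $\pm1/\lambda$. By (2), the two estimators are $\pm K(\cdot-Re_1)/(2\lambda)$. The claim follows from $K(Re_1)\ge ce^{-2R}$.

For the Gaussian kernel, let

$$N=n+1=\lceil R^{4/3}\rceil+1,\qquad s=R/N,\qquad q=e^{-s^2}.$$

Then $R^{-1/3}/3\le s\le R^{-1/3}$. After a translation, the query point is $-s$ and the inputs are $x_j=js$ for $0\le j\le n$. Only $x_n$ is at distance at least $R$ from the query.

Put $\Pi=\prod_{j\ge1}(1-q^j)$. Then

$$-\log\Pi=\sum_{l\ge1}\frac1{l(e^{ls^2}-1)}\le\frac{\pi^2}{6s^2}.$$

The Gaussian binomial coefficients $\binom nj_q=\prod_{i=1}^j(1-q^{n-j+i})/(1-q^i)$ are at most $1/\Pi$. Define

$$a_0=\frac{q^{n/2}\Pi}{2\lambda N},\qquad\sigma_j=a_0(-1)^jq^{-j/2}\binom nj_q,$$

so that $|\sigma_j|\le1/(2\lambda N)$. By the $q$-binomial theorem,

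$$f(t):=\sum_{j=0}^n\sigma_je^{-(t-js)^2/2}=a_0e^{-t^2/2}\prod_{j=0}^{n-1}(1-q^je^{st}).$$

In particular, $f(x_j)=0$ for $j<n$.

For the responses $y_j=f(x_j)$, condition (2) holds with $\theta_j=-2\lambda N\sigma_j\in[-1,1]$. So $f$ is the central estimator. For the responses $y_j\equiv0$, the central estimator is zero. The two data sets differ only at $x_n$, and

$$f(-s)\ge\frac{q^{N/2}\Pi^2}{2\lambda N}\ge\frac{\exp\{-(1/2+3\pi^2)R^{2/3}\}}{6\lambda R^{4/3}}\ge\frac{e^{-33R^{2/3}}}{\lambda}.\qquad\square$$

The second result allows any choice of observations that is based on the inputs.

**Proposition 3.** *Assume (B1) and (3). Let $x$ be uniform, $\ell(y,z)=|y-z|$, and $y=a+\epsilon$ with $\epsilon$ standard normal and independent of $x$. Fix $x_0\in\mathcal X$ and $1\le n\le Nh^d/L^2$.*

*Let $\mathcal I$ be an index set determined by the inputs, with $E|\mathcal I|\le n$. Let $\tilde f$ be any function of all the inputs and of $(y_i)_{i\in\mathcal I}$. For large $N$, there is $a\in\{0,n^{-1/2}\}$ such that*

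$$P\big(|\tilde f-\hat f(x_0)|\ge n^{-1/2}/4\big)\ge1/5.$$

With average load $n\asymp N/m$, this rules out the conclusion of Theorem 3 once $Ch^{-d}L^2\le m\le N$. The proposition does not cover methods that combine several machines for each query.

**Proof.** The Kullback–Leibler divergence between the two laws of the available data is $E|\mathcal I|/(2n)\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Hence $P(|\tilde f-a|\ge n^{-1/2}/2)\ge1/4$ for one of the two values of $a$.

Assumption (B2) holds uniformly over $a\in[0,1]$, with $f_0\equiv a$. Apply Theorem 2, and Lemma 3 with $g\equiv a$. With probability at least $1-1/N$,

$$|\hat f(x_0)-a|\le C\delta+Ch^kn^{-1/2}\le n^{-1/2}/4,$$

where we used $\delta\le(nL)^{-1/2}$. The triangle inequality completes the proof. □
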